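# A Cube-Root Law for Poisoning Linear Classifiers When the Attacker Knows the Test Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Koh, Steinhardt and Liang showed experimentally that poisoned data placed at a few locations defeats five data sanitization defenses. We ask how well *any* defense can do in their threat model. The attacker sees the training set and $m$ test points and adds an $\epsilon$ fraction of poisoned points. The defender, who may use private randomness, outputs a linear classifier on $\mathbb R^d$. Over distributions whose best linear classifier has error at most $\eta$, we show that the minimax excess test error is
$$w=\epsilon+\min\left\{(\eta\epsilon d/m)^{1/3},\ (\epsilon d)^{1/2}(\eta/m)^{1/4}\right\}$$
up to a factor $O(\log(d/\epsilon))$. This holds for large training sets, when $d$ exceeds an absolute constant and $\eta\ge\max\{w,1/m\}$. The lower bound uses copies of just two points, one per class. The upper bound holds for every class of VC dimension $d$.

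The cube root depends on the attacker's control of the features. If the attacker can only flip training labels, or if the defender has polynomially many trusted *unlabeled* points, then a polynomial-size training set allows excess error $\tilde O(\epsilon+\sqrt{\epsilon d/m}+\sqrt\epsilon\,(d/m)^{1/4})$. Our defenses are not computationally efficient.

## 1 Introduction

A data poisoning attack adds malicious points to a training set in order to degrade the model trained on it. The usual response is data sanitization, in which suspicious points are removed before training. Koh, Steinhardt and Liang (2018) broke five such defenses for linear classifiers. Their attacker knows the test set and *concentrates* its points at a few locations. They proved that two locations suffice against an SVM or logistic regression protected by a fixed convex filter for each class.

Breaking particular defenses leaves open whether a better one would hold, and whether concentrated attacks would still matter against it. Koh et al. also asked what makes a dataset attackable. They suggested high dimension and poor separability.

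Existing theory covers two extremes. If the attacker does not know the test points, the optimal excess error is of order $\epsilon$ (Kearns and Li, 1993). If it targets a single test point, the optimal excess error is about $\sqrt{\epsilon d}$ (Chornomaz et al., 2025). The experiments of Koh et al. lie in between. Their Enron task, for example, has $d=5116$ features and $m=1035$ test points.

In this paper, we determine the worst-case value of their game up to one logarithmic factor, under the conditions given in the abstract. The proof uses two ideas:

1. We **hide the test set in one point**. Our attack sums signed test inputs and plants the result among clean points that have exactly the same distribution. A linear classifier that fits those clean points also fits the planted one, and is thereby turned against the test set (Section 3).
2. We **limit the information that the model carries about the test set**. Our defense samples a model from a list of candidates. The list is itself built from poisoned data, so the main step is to bound what the attacker gains by tampering with it (Section 4.1).

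The results have three consequences:

1. In the range covered by our theorems, two-point attacks are minimax optimal up to a logarithm against all defenses that output a linear classifier. This includes adaptive filters and non-convex losses, with unlimited computation.
2. In the cube-root regime, dimension and separability affect worst-case vulnerability through the single quantity $\eta d/m$.
3. Control of the features is polynomially stronger than control of the labels. Take $m=d$, $\epsilon=1/d$ and a large training set. Inserting points forces worst-case excess error $\Omega(\epsilon^{1/3})$ on every such defense, whereas label flips can be held to $\tilde O(\epsilon^{1/2})$. Sanitizing against enough trusted unlabeled data holds insertions to the same smaller rate (Section 4.2).

## 2 Problem Setting and Defenses

### 2.1 General setting

Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,+1\}$ with VC dimension at most $d$. The main example is the class of linear classifiers $x\mapsto\operatorname{sign}(\theta^\top x)$ on $\mathbb R^d$, with $\operatorname{sign}(0)=+1$. We write $\operatorname{err}_P(h)$ and $\operatorname{err}_D(h)$ for the 0-1 error on a distribution $P$ and on a dataset $D$, and set $\operatorname{opt}(P)=\inf_{h\in\mathcal H}\operatorname{err}_P(h)$.

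A clean training set $S\sim P^n$ and a test set $Z\sim P^m$ are drawn independently.

> **Attacker**
> - Input: $P$, $S$, $Z$ and the defender's algorithm, but not its random coins.
> - Output: at most $\epsilon n$ labeled points, which are added to $S$ to form the multiset $D$.
>
> **Defender**
> - Input: $D$ and the parameters $n,m,d,\epsilon,\eta$.
> - Output: a possibly random $\hat h\in\mathcal H$.

The *excess error* is $\mathbb E\operatorname{err}_Z(\hat h)-\operatorname{opt}(P)$. Throughout, $0<\epsilon\le1/4$ and $\max\{\epsilon,1/m\}\le\eta\le1$. The parameter $\eta$ bounds $\operatorname{opt}(P)$, so $\eta=1$ places no restriction on $P$. Define
$$\Lambda=\log(d/\epsilon),\qquad w=\epsilon+\min\left\{(\eta\epsilon d/m)^{1/3},\ (\epsilon d)^{1/2}(\eta/m)^{1/4}\right\}.$$
The cube root attains the minimum exactly when $\epsilon d\ge\sqrt{\eta/m}$.

The letters $c,C$ denote positive absolute constants, which $\lesssim$, $\gtrsim$ and $\asymp$ suppress. We make the usual measurability assumptions.

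### 2.2 Defenses

We restrict only the form of the defender's output. For linear classifiers, the model therefore includes the L2, slab, loss, SVD and $k$-NN defenses of Koh et al. It also includes iterative filters such as Sever (Diakonikolas et al., 2019), trimmed losses, and exact minimization of the 0-1 loss. It excludes predictors outside $\mathcal H$, such as majority votes.

## 3 The Two-Point Attack

**Theorem 1 (Two points suffice against every linear defense).** *Let $d\ge d_0$, an absolute constant, and let $n\ge Cd\Lambda/\epsilon^2$. For every defender that outputs a linear classifier on $\mathbb R^d$, there are a distribution $P$ with $\operatorname{opt}(P)\le\eta$ and an attacker that forces excess error at least $c\min\{\eta,w\}$. The poisoned data consists of copies of two points, one from each class.*

### 3.1 The distribution

Let $p=d-1$. The construction has an integer parameter $M\ge2$ and real parameters $A\ge1$, $a\ge0$ and $\alpha>0$, all fixed in Appendix A. Put
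$$q=\min\{\epsilon/2,\ \eta/(8M)\},\qquad \kappa=(M-1)q.$$
Draw $\mu\sim N(0,A^2I_p/M)$ and a uniform index $\ell^*\in[M]$. For each $\ell\ne\ell^*$, draw $G_\ell\sim N(0,I_p)$ and set $v_\ell=\mu+G_\ell$. All these draws are independent. The distribution $P$ has four parts:

- **Bulk**, of mass $\eta/2$. The label $y$ is uniform and $x=y\cdot(0,\xi)$, where $\xi\sim N(0,I_p)$.
- **Landmarks**, of mass $q$ each. These are the points $((a,-v_\ell),-1)$ for $\ell\ne\ell^*$.
- **Guard**, of mass $\kappa$. Here $y=-1$ and $x=-(1,g)$, where $g\sim N(0,I_p)$.
- **Origin**. The point $(0,+1)$ has the remaining mass, which is at least $1/4$.

The origin is always classified correctly, so $\operatorname{opt}(P)\le\eta$.

### 3.2 The attack

The attacker supplies the missing landmark. Let $m'=\lceil\eta m\rceil$ and $r=\alpha/\sqrt{1+\alpha^2}$. Our choice of $\alpha$ will ensure $m'r^2\le1$.

1. Let $\xi_1,\dots,\xi_{m'}$ be the vectors $\xi$ of the first $m'$ bulk test points. If there are too few, pad with fresh standard Gaussians. With one more fresh Gaussian $\xi_0$, set
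$$G_{\ell^*}=-r\sum_{i=1}^{m'}\xi_i+\sqrt{1-m'r^2}\,\xi_0,\qquad v_{\ell^*}=\mu+G_{\ell^*}.$$
2. Mark each copy of the origin in $S$ independently with probability $q/P(\text{origin})$. Let $N$ be the number marked.
3. Add $N$ copies of $((a,-v_{\ell^*}),-1)$ and $\lfloor\epsilon n\rfloor-N$ copies of $(0,+1)$. If $N>\epsilon n$, add nothing.

The full proof is in Appendix A. For a sketch, take $\eta=1$ and $M\ll d$. The $M$ landmarks are exchangeable, so no filter can find the planted one. Ignoring them all costs about $\epsilon M$. Fitting both them and the guard forces the unit weight vector to have inner product about $\sqrt{d/M}$ with a typical $G_\ell$. Since $G_{\ell^*}$ is correlated with the test set, this costs about $\sqrt{d/(Mm)}$ in test error. The two costs balance at $(\epsilon d/m)^{1/3}$.

## 4 Specific Defenses

### 4.1 A matching defense

**Theorem 2 (The cube-root rate is attainable).** *Let $\mathcal H$ have VC dimension at most $d$, let $n\ge Cd\Lambda/\epsilon^2$, and suppose $w\le\eta$. There is a defender with output in $\mathcal H$ whose excess error is at most $C\Lambda w$ for every attacker and every $P$ with $\operatorname{opt}(P)\le\eta$.*

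A finite set of inputs $T$ divides $\mathcal H$ into *cells*, the classes of hypotheses that agree on $T$. If $m\ge d/\epsilon^2$, the defender minimizes $\operatorname{err}_D$. Otherwise it sets $s=d/w$ and proceeds as follows:

1. Draw $\pi$ uniformly from $[s/n,2s/n]$. Put each point of $D$ into $T$ independently with probability $\pi$.
2. From each cell of $T$, choose a minimizer of $\operatorname{err}_D$.
3. Output one of these candidates, choosing $h$ with probability proportional to $\exp(-s\operatorname{err}_D(h))$.

This adapts the algorithms of Dagan and Feldman (2020) and Chornomaz et al. (2025). The poisoning analysis in the latter relies on $T$ usually being clean. In the cube-root regime, $T$ can contain many poisoned points, and each of them can encode the entire test set.

Appendix B handles this in two steps. First, a poisoned point can at most double the number of candidates within a cell of the clean part of $T$, so the chosen clean cell reveals little about $Z$. Second, the random size of $T$ gives a telescoping bound on the attacker's freedom inside that cell.

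### 4.2 Label flips and trusted inputs

**Theorem 3 (A square-root rate when the inputs can be checked).** *Let $\mathcal H$ have VC dimension at most $d$, and let $n\ge n_0:=Cd^3\Lambda/\epsilon^6$. Suppose that either*

*(i) the attacker flips at most $\epsilon n$ labels of $S$ instead of adding points, or*

*(ii) the attacker adds points, but the defender also has at least $n_0$ independent, unpoisoned, unlabeled samples from $P$, which the attacker may see.*

*Then there is a defender with output in $\mathcal H$ whose excess error, for every $P$ and every attacker, is at most $C\Lambda^{7/2}\bar w$, where*
$$\bar w=\epsilon+\sqrt{\epsilon d/m}+\sqrt\epsilon\,(d/m)^{1/4}.$$

Let $U$ be the training inputs in case (i) and the trusted inputs in case (ii). Let $\mathcal H_0\subseteq\mathcal H$ be an $\epsilon$-cover of $\mathcal H$ for the disagreement distance on $U$, with $\log|\mathcal H_0|\lesssim d\Lambda$ (Haussler, 1995). Put
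$$\mathcal K=\operatorname{conv}(\mathcal H_0\cup-\mathcal H_0),\qquad \zeta=\epsilon^3/d,\qquad\beta=d/\bar w.$$

**Sanitization.** In case (i), give every point weight $\omega_i=1$. In case (ii), choose weights $\omega_i\in[0,1]$ on $D$ such that $\sum_i\omega_i=n$ and
$$\frac1n\sum_{i\in D}\omega_i|f(x_i)|\le\mathbb E_U|f|+2\zeta\quad\text{for all }f\in\mathcal K.\tag{1}$$
If no such weights exist, output any hypothesis.

**Training.** For a distribution $\rho$ on $\mathcal H_0$, let $f_\rho=\mathbb E_{h\sim\rho}h$. Output $\hat h\sim\hat\rho$, where $\hat\rho$ maximizes
$$\frac1n\sum_{i\in D}\omega_iy_if_\rho(x_i)-\frac{\bar w}2\,\mathbb E_Uf_\rho^2-\frac1\beta\mathrm{KL}(\rho\,\|\,\text{uniform}).\tag{2}$$

The proof is in Appendix C. Constraint (1) makes any surviving poison act like a change of labels on clean points. Such a change can be approximated by sampling a few of those points, each of which carries only $O(\log(1/\epsilon))$ nats about $Z$. The planted landmark of Section 3 has no such short description.

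## 5 Related Work

**Attacks on fixed learners.** Steinhardt et al. (2017) bound the damage that an attacker can do to a convex learner behind a given filter. Koh et al. (2018) and Lu et al. (2023) study which parameters an attacker can induce, and Suya et al. (2023) relate the vulnerability of linear learners to the data distribution. These works fix the training rule. Theorem 1 covers all rules with linear output.

**Optimal learners.** For a single target, with an attacker who replaces points, Hanneke et al. (2022) obtain $\Theta(\epsilon d)$ in the realizable case. Chornomaz et al. (2025) obtain $\tilde\Theta(\sqrt{\epsilon d})$ in the agnostic case. The latter is the closest earlier result, and $w$ has the same order at $m=\eta=1$. Their lower bound manipulates the labels of $d$ fixed points. Theorem 3 shows that label manipulation cannot give our rate for general $m$.

**Trusted data.** Klivans et al. (2025) filter against a reference sample to extend label-noise guarantees to contaminated data. Blanc (2026) shows that trusted unlabeled data improves the optimal constant under untargeted nasty noise. Our filter is in the same spirit. Its analysis follows the minimax proof of the dense model theorem (Reingold et al., 2008).

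**Techniques.** The posterior identity in Appendix A is a Gaussian form of the fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). Both defenses build on the exponential mechanism (McSherry and Talwar, 2007). Bounding selection bias by mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017). The sampling step in Appendix C is Maurey's empirical method.

## 6 Discussion

Concentrated attacks were introduced to evade particular anomaly detectors. Theorems 1 and 2 show that, in the worst case and for $w\le\eta$, they remain nearly optimal against the best defense with linear output. We close with two limitations.

**Particular datasets.** The lower bound uses a constructed distribution. It rules out better guarantees in terms of $d,m,\epsilon,\eta$ alone, but does not show that a given benchmark is indefensible.

**Practical defenses.** Our defenses use private randomness, large samples and exponentially many candidates. We do not know whether natural distributional assumptions allow efficient versions.

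## A Why do two points suffice?

The appendices use three standard facts about a class of VC dimension $d$ and $j\ge1$ i.i.d. points.

- **(V1)** The points define at most $(j+1)^d$ cells.
- **(V2)** The Rademacher complexity, and hence the expected uniform deviation of empirical averages, is $O(\sqrt{d/j})$.
- **(V3)** The largest disagreement probability between two hypotheses in the same cell has expectation $O(d\log(j+2)/j)$.

We now prove Theorem 1. Let $w_0=\min\{\eta,w-\epsilon\}$. Since $\min\{\eta,w\}\le\epsilon+w_0$, it suffices to force excess error $c\epsilon$ always, and $cw_0$ when $w_0>\epsilon$.

### A.1 The term $\epsilon$

This is the classical indistinguishability argument. Fix $x_0\ne0$ and draw a uniform sign $\tau$. Give $(x_0,y)$ mass $\eta/2+y\tau\epsilon/8$ for $y=\pm1$, and give the origin $(0,+1)$ the rest.

Except with probability $\epsilon/16$, both label counts at $x_0$ are within $\epsilon n/8$ of their means. The attacker then raises both to $\lfloor(\eta/2+\epsilon/4)n\rfloor$, using at most $\epsilon n$ points. The padded dataset depends only on the number of origins, which is independent of $(\tau,Z)$. A defender given that dataset has expected error $\eta/2$, while $\operatorname{opt}(P)=\eta/2-\epsilon/8$. The excess error is therefore at least $\epsilon/16$ for some $\tau$.

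### A.2 Decomposing the test error

Now suppose $w_0>\epsilon$, and use the construction of Section 3. We have $N\sim\mathrm{Bin}(n,q)$, so $N>\epsilon n$ has probability at most $e^{-c\epsilon n}$. By the assumption on $n$, this is an arbitrarily small constant multiple of $\epsilon$.

Outside this event, $D$ equals the following ideal dataset: take $S$, replace the marked origins by the new landmark, and add $\lfloor\epsilon n\rfloor$ origins. It suffices to analyze the defender on the ideal dataset. Two properties follow from the construction.

- The vectors $G_1,\dots,G_M$ are i.i.d. standard Gaussians. They are independent of $\mu$, of $\ell^*$, and of the parts and landmark indices on which the test points fall.
- Apart from the added origins, the dataset is an i.i.d. sample from a distribution in which all $M$ landmarks have mass $q$. Hence, given $v_1,\dots,v_M$, the output $\hat\theta$ is independent of $(\mu,\ell^*,Z,\xi_1,\dots,\xi_{m'})$.

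Write $\theta=(\theta_0,\vartheta)$. Let $u=\vartheta/\|\vartheta\|$, with $u=0$ if $\vartheta=0$, and let $\hat u$ correspond to $\hat\theta$. Define
$$F(\theta)=\frac1M\sum_{\ell=1}^M\mathbf 1\{\langle\vartheta,v_\ell\rangle\le a\theta_0\}+\Pr_g[\theta_0+\langle\vartheta,g\rangle\le0].$$
Averaged over $\ell^*$, the landmarks and the guard contribute $\kappa F(\theta)$ to the error. Every $\theta$ errs on half of the bulk. Thus $\mathbb E\operatorname{opt}(P)\le\eta/4+\kappa\,\mathbb E\inf F$.

Given $\mu$, $\ell^*$, all the $G_\ell$ and $\hat\theta$, each $\xi_i$ with $1\le i\le m'$ has law $N(-rG_{\ell^*},(1-r^2)I)$. A bulk test point used by the attacker is therefore misclassified with probability $\Phi(\alpha\langle\hat u,G_{\ell^*}\rangle)$, where $\Phi$ is the standard normal distribution function. This also holds when $\hat u=0$, because the point's label is uniform and independent of $\hat\theta$. The other bulk test points are misclassified with probability $1/2$.

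Let $b$ be the expected fraction of test points that the attacker uses. If $B\sim\mathrm{Bin}(m,\eta/2)$, then $bm=\mathbb E\min\{B,m'\}$. From $\min\{B,m'\}\ge B-B^2/(4m')$ and $\eta m\ge1$, we get $\eta/4\le b\le\eta/2$. The excess error, averaged over $P$, is thus at least
$$\kappa\,\mathbb E[F(\hat\theta)-\inf F]+b\,\Gamma,\qquad\text{where }\Gamma=\mathbb E\frac1M\sum_\ell\Phi(\alpha\langle\hat u,G_\ell\rangle)-\frac12.\tag{3}$$

### A.3 The defender's two options

Let $\sigma=A\sqrt{p/M}$ and $t(\theta)=\langle u,\mu\rangle/\sigma$. Since $\mathbb E\|\mu\|^2=\sigma^2$, we have $\mathbb E\,t(\hat\theta)^2\le1$. The next lemma shows that a small $t$ makes the first term of (3) large.

**Lemma 1.** *There are absolute constants $A,d_0,c_0$, and a choice of $a$ depending only on $\sigma$, such that the following holds for $d\ge d_0$ with probability at least $1-10^{-4}$. Every $\theta$ with $t(\theta)\le1/10$ satisfies $F(\theta)-\inf F\ge c_0\min\{1,\sigma\}$.*

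*Proof.* There is an absolute constant $C_0$ such that, with the stated probability, $\|\mu\|\ge\sigma/2$ and, for all unit $u$ and real $z$,
$$\frac1M\sum_\ell\langle u,G_\ell\rangle^2\le C_0\Big(1+\frac{\sigma^2}{A^2}\Big),\qquad\Big|\frac1M\sum_\ell\mathbf 1\{\langle u,G_\ell\rangle\le z\}-\Phi(z)\Big|\le\frac{C_0\sigma}A.$$
The bound on $\mu$ holds for large $d_0$. The other two follow from Markov's inequality, applied to the squared operator norm of a Gaussian matrix and to (V2).

Set $\sigma_1=10^3\sqrt{2C_0}$ and take $A\ge\sigma_1$. If $\vartheta=0$, then $F(\theta)\ge1$, which exceeds the lower bounds below. Otherwise rescale so that $\|\vartheta\|=1$.

*Case $\sigma\ge\sigma_1$.* Take $a=\sigma/8$. For every unit $u$, the first bound gives $|\langle u,G_\ell\rangle|\le\sigma/100$ for at least $99\%$ of the indices. Hence
$$F\big((3,\mu/\|\mu\|)\big)\le0.01+\Phi(-3)<0.02.$$
Now let $t(\theta)\le1/10$. If $\theta_0\ge1$, then $\langle u,v_\ell\rangle\le0.11\sigma<a\theta_0$ for $99\%$ of the indices, so $F(\theta)\ge0.99$. If $\theta_0<1$, the guard term is at least $\Phi(-1)>0.15$.

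*Case $\sigma<\sigma_1$.* Take $a=0$. Choosing $u=\mu/\|\mu\|$ and letting $\theta_0\to\infty$ gives $\inf F\le\Phi(-\sigma/2)+C_0\sigma/A$. If $t(\theta)\le1/10$, then $F(\theta)\ge\Phi(-\sigma/10)-C_0\sigma/A$. The difference is at least $\sigma\,(0.4\,\Phi'(\sigma_1)-2C_0/A)$. This is at least $c_0\sigma$ when $A$ is a large enough constant. ∎

A large $t$ makes the second term of (3) large.

**Lemma 2.** *Let $\gamma=\alpha\sqrt{p/M}$. Then*
$$\Big|\Gamma-\frac{\gamma\,\mathbb E\,t(\hat\theta)}{A\sqrt{2\pi}}\Big|\le C\gamma(\alpha+\gamma).$$

*Proof.* Write $\Phi(\alpha z)=1/2+\alpha z/\sqrt{2\pi}+R(z)$. Let $\bar G$ and $\bar v$ be the averages of the $G_\ell$ and the $v_\ell$. Given $v_1,\dots,v_M$, the conditional means of $\mu$ and $\bar G$ are $A^2\bar v/(1+A^2)$ and $\bar v/(1+A^2)$. By conditional independence,
$$\mathbb E\langle\hat u,\bar G\rangle=A^{-2}\,\mathbb E\langle\hat u,\mu\rangle.$$
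This gives the stated linear term.

The remainder $R$ is odd and satisfies $|R'(z)|\le\alpha^2|z|$. For $u,u'$ in the unit ball and a standard Gaussian $G$, the variable $R(\langle u,G\rangle)-R(\langle u',G\rangle)$ is therefore centered and bounded in absolute value by
$$\alpha^2\big(|\langle u,G\rangle|+|\langle u',G\rangle|\big)\,|\langle u-u',G\rangle|.$$
Its subexponential norm is $O(\alpha^2\|u-u'\|)$. Chain from $0$ through $2^{-j}$-nets of the ball, which have size $e^{O(jp)}$. Bernstein's inequality at each level gives
$$\mathbb E\sup_{\|u\|\le1}\Big|\frac1M\sum_\ell R(\langle u,G_\ell\rangle)\Big|\lesssim\alpha^2\sum_{j\ge1}2^{-j}\Big(\sqrt{\frac{jp}M}+\frac{jp}M\Big)\lesssim\gamma(\alpha+\gamma).\qquad∎$$

### A.4 Completing the proof

For a small absolute constant $c_1$, choose $\alpha$ so that
$$\eta\gamma=c_1\min\left\{\eta\sqrt{p/(Mm')},\ \kappa,\ \kappa\sqrt{p/M}\right\}.\tag{4}$$
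Then $\alpha\le c_1/\sqrt{m'}$, so the attack is well defined. Also $\gamma\le c_1$. Let $\delta=\Pr[t(\hat\theta)\le1/10]$.

- If $\delta\le10^{-3}$, Cauchy–Schwarz gives $\mathbb E\,t(\hat\theta)\ge(1-\delta)/10-\sqrt\delta\ge1/20$. Lemma 2 then gives $\Gamma\gtrsim\gamma$. The first term of (3) is nonnegative.
- If $\delta>10^{-3}$, Lemma 1 shows that the first term of (3) is at least $c\kappa\min\{1,\sqrt{p/M}\}\ge(c/c_1)\eta\gamma$, with $c$ independent of $c_1$. Lemma 2 gives $\Gamma\ge-\gamma$.

For small $c_1$, expression (3) is $\gtrsim\eta\gamma$ in both cases.

Finally, take $M=\lceil\eta d/(mw_0^2)\rceil$. Since $w_0^3\le\eta\epsilon d/m$, the quantity being rounded is at least $w_0/\epsilon>1$. Thus $M\ge2$, $M\asymp\eta d/(mw_0^2)$ and $\kappa\asymp\min\{\epsilon M,\eta\}$. The three entries of (4) satisfy
$$\eta\sqrt{\frac p{Mm'}}\asymp w_0,\qquad\kappa\gtrsim w_0,\qquad\kappa\sqrt{\frac pM}\asymp\min\Big\{\frac{\epsilon d\sqrt{\eta/m}}{w_0},\ w_0\sqrt{\eta m}\Big\}\ge w_0.$$
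So the average excess error is $\gtrsim w_0$. Some fixed value of $(\mu,\ell^*,(G_\ell)_{\ell\ne\ell^*})$ attains at least this average, which proves Theorem 1. ∎

## B How much can a poisoned list of candidates leak?

Write $P_Z$ for the empirical measure of $Z=(z_1,\dots,z_m)$. Let $Z'$ be a copy of $Z$ that is independent of everything else. We repeatedly use the bound $I(W;Z)\le\mathbb E\,\mathrm{KL}(\operatorname{law}(W\mid Z)\,\|\,Q)$, valid for any fixed distribution $Q$. By convexity, it remains valid if the law of $W$ is conditioned on further variables.

**Lemma 3.** *Suppose $I(W;Z)\le I$.*

*(a) If $\mathcal G_W$ is a class of $[0,1]$-valued functions determined by $W$, then*
$$\mathbb E\sup_{g\in\mathcal G_W}P_Zg\le I/m+2\,\mathbb E\sup_{g\in\mathcal G_W}P_{Z'}g.$$

*(b) If $g_W$ is determined by $W$, $|g_W|\le B$ and $\mathbb E\,Pg_W^2\le v$, then*
$$|\mathbb E(P_Z-P)g_W|\lesssim\sqrt{vI/m}+BI/m.$$

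*Proof.* The Donsker–Varadhan inequality states that $\mathbb E\,\psi(W,Z)\le I+\log\mathbb E\,e^{\psi(W,Z')}$.

For (a), let $V(W,Z)=\sup_{g\in\mathcal G_W}\sum_ig(z_i)$. For fixed $W$ this is a self-bounding function, so $\log\mathbb E_{Z'}e^{V(W,Z')}\le(e-1)\mathbb E_{Z'}V(W,Z')$ (Boucheron et al., 2013, Theorem 6.12). Take $\psi=V-2\,\mathbb E_{Z'}V(W,Z')$.

For (b), take $\psi=\pm\lambda m(P_Z-P)g_W-\lambda^2mPg_W^2$ with $0<\lambda\le1/(2B)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb E\,e^{\psi(W,Z')}\le1$. This yields the bound $I/(\lambda m)+\lambda v$, which we optimize over $\lambda$. ∎

**Proof of Theorem 2.** If $m\ge d/\epsilon^2$, then (V2), applied to $S$ and to $Z$, shows that minimizing $\operatorname{err}_D$ has excess error $O(\epsilon)$. So assume $m<d/\epsilon^2$. Note that $1\le s\le d/\epsilon$.

Attach the subsampling coins in advance to the $n$ clean points and to $\lfloor\epsilon n\rfloor$ slots for poisoned points. Let $T_c$ be the selected clean points, let $t=|T_c|$, and let $J$ be the number of selected slots. The collection $\mathcal F=(S,\pi,\text{coins})$ is independent of $Z$. Let $\mathcal E$ be the event that
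$$\sup_h|\operatorname{err}_S(h)-\operatorname{err}_P(h)|\le\epsilon,\qquad t\ge s/2,\qquad t+J\le4s.$$
By (V2) and the inequalities of McDiarmid and Chebyshev, $\Pr[\mathcal E^c]\lesssim\epsilon+1/s\lesssim w$.

In Steps 1–3 we condition on an outcome of $\mathcal F$ in $\mathcal E$. Then $|\operatorname{err}_D-\operatorname{err}_P|\le2\epsilon$ on $\mathcal H$. Put $K=4\epsilon s+J$.

**Step 1: population error.** Sampling from $N$ candidates with weights $e^{-s\cdot\text{loss}}$ gives expected loss within $(\log N)/s$ of the minimum. By (V1),
$$\mathbb E\operatorname{err}_P(\hat h)\le\operatorname{opt}(P)+4\epsilon+\frac{d\log(4s+1)}s\le\operatorname{opt}(P)+C\Lambda w.\tag{5}$$

**Step 2: the clean cell.** For $\mathcal C\subseteq\mathcal H$, let $e(\mathcal C)=\inf_{h\in\mathcal C}\operatorname{err}_P(h)$. Let $\hat{\mathcal C}$ be the cell of $T_c$ that contains $\hat h$, and let $\rho$ be its law given $Z$ and the poisoned points. Define $\rho_0(\mathcal C)\propto\exp(-s\,e(\mathcal C))$ on the cells of $T_c$.

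Each cell of $T_c$ splits into at most $2^J$ cells of $T$. The total weight of its candidates therefore lies between
$$\exp(-s\,e(\mathcal C)-2\epsilon s)\quad\text{and}\quad2^J\exp(-s\,e(\mathcal C)+2\epsilon s).$$
So $\log(\rho/\rho_0)$ ranges over an interval of length at most $K$, which gives $\mathrm{KL}(\rho\|\rho_0)\le K\cdot\mathrm{TV}(\rho,\rho_0)$. With Pinsker's inequality, we obtain $\mathrm{KL}(\rho\|\rho_0)\le\min\{K,K^2\}$. The same bound holds for $I(\hat{\mathcal C};Z)$.

In each clean cell, fix $g_{\mathcal C}$ with $\operatorname{err}_P(g_{\mathcal C})<e(\mathcal C)+1/s$, and write $\hat g=g_{\hat{\mathcal C}}$. By (5) and $w\le\eta$, we have $\mathbb E\operatorname{err}_P(\hat g)\le\operatorname{opt}(P)+C\Lambda w\lesssim\Lambda\eta$. Lemma 3(b) gives
$$\mathbb E\operatorname{err}_Z(\hat g)-\operatorname{opt}(P)\lesssim\Lambda w+\sqrt{\Lambda\eta/m}\,\min\{K,\sqrt K\}+K/m.\tag{6}$$

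**Step 3: movement within the cell.** Define
$$\mathcal C_j=\{h\in\mathcal C:\operatorname{err}_P(h)<e(\mathcal C)+j/s\},\qquad\hat\jmath=1+\big\lfloor s\big(\operatorname{err}_P(\hat h)-e(\hat{\mathcal C})\big)\big\rfloor.$$
Then $\hat h\in\hat{\mathcal C}_{\hat\jmath}$. The argument of Step 1, applied to the at most $2^J$ candidates in $\hat{\mathcal C}$, gives $\mathbb E\hat\jmath\le1+K$.

If $K<1$, then $J=0$ and $\hat h$ minimizes $\operatorname{err}_D$ on $\hat{\mathcal C}$, so $\hat\jmath=1$. If $K\ge1$, comparison with the distribution $2^{-j}$ bounds the entropy of $\hat\jmath$ by $\mathbb E\hat\jmath\le2K$. In both cases, $I((\hat{\mathcal C},\hat\jmath);Z)\le3K$.

We apply Lemma 3(a) to the functions $\mathbf 1\{h\ne\hat g\}$ with $h\in\hat{\mathcal C}_{\hat\jmath}$. To bound the term involving $Z'$, define:

- $V$, the largest number of points of $Z'$ on which such an $h$ differs from $\hat g$;
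- $N$, the number of labelings of $Z'$ by $\hat{\mathcal C}_{\hat\jmath}$;
- $\delta$, the largest disagreement probability within a cell of $T_c$.

Symmetrization and Massart's finite-class lemma give $\mathbb EV\le m\delta+2\,\mathbb E\sqrt{2V\log N}$. Hence $\mathbb EV\le2m\delta+8\,\mathbb E\log N$.

To bound $N$, let
$$W(\mathcal C)=\sum_{\mathcal C'}\exp\big(-s(e(\mathcal C')-e(\mathcal C))\big),$$
where $\mathcal C'$ ranges over the pieces into which $Z'$ cuts $\mathcal C$. One term equals $1$, and each piece that meets $\mathcal C_j$ contributes at least $\exp(-j)$. Thus $W(\hat{\mathcal C})\ge1+(N-1)\exp(-\hat\jmath)$. This implies both
$$\log N\le\hat\jmath+\log W(\hat{\mathcal C})\quad\text{and}\quad\log N\le\exp(\hat\jmath)\log W(\hat{\mathcal C}).$$
Use the first when $K\ge1$ and the second when $K<1$. We get $\mathbb E\log N\lesssim K+\mathbb E\log W(\hat{\mathcal C})$.

For a finite set of points $Y$, define the potential
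$$\Psi(Y)=\sum_{\text{cells }\mathcal C\text{ of }Y}\exp\big(-s(e(\mathcal C)-\operatorname{opt}(P))\big).$$
Then $\mathbb E_{\rho_0}W=\Psi(T_c\cup Z')/\Psi(T_c)$. The Donsker–Varadhan inequality gives $\mathbb E_\rho\log W\le K+\log\mathbb E_{\rho_0}W$. Lemma 3(a) now yields
$$\mathbb E\,P_Z(\hat h\ne\hat g)\lesssim\frac Km+\delta+\frac1m\,\mathbb E_{Z'}\log\frac{\Psi(T_c\cup Z')}{\Psi(T_c)}.\tag{7}$$

**Step 4: averaging over $\mathcal F$.** Given $t$, the set $T_c$ is an i.i.d. sample. By (V3), $\mathbb E[\delta\mathbf 1_{\mathcal E}]\lesssim d\Lambda/s=\Lambda w$.

Adding points cannot decrease $\Psi$, and $1\le\Psi(Y)\le(|Y|+1)^d$. Let $\varphi(j)$ be the expectation of $\log\Psi$ on $j$ i.i.d. points. Because $\pi$ is random,
$$\Pr[t=j]\le\frac ns\int_0^1\binom nj\pi^j(1-\pi)^{n-j}\,d\pi\le\frac1s.$$
On $\mathcal E$, the last term of (7) therefore contributes at most
$$\frac1{ms}\sum_{0\le j\le4s}\big(\varphi(j+m)-\varphi(j)\big)\le\frac{\varphi(\lfloor4s\rfloor+m)}s\lesssim\Lambda w.$$

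Let $\bar K=\epsilon d/w$, so that $\mathbb EK\le6\bar K$. Add (6) and (7), and use the concavity of $K\mapsto\min\{K,\sqrt K\}$. The excess error is
$$\lesssim\Lambda w+\sqrt{\Lambda\eta/m}\,\min\{\bar K,\sqrt{\bar K}\}+\bar K/m.$$
By the definition of $w$, one of two cases holds.

- If $w^3\ge\eta\epsilon d/m$, then $\sqrt{\eta\bar K/m}\le w$ and $\bar K/m\le w^2/\eta\le w$.
- If $w^2\ge\epsilon d\sqrt{\eta/m}$, then $\bar K\sqrt{\eta/m}\le w$ and $\bar K/m\le w/\sqrt{\eta m}\le w$.

In both cases the excess error is $O(\Lambda w)$. ∎

## C Why are label flips weaker?

We prove Theorem 3, assuming $\bar w\le1$ since the claim is otherwise trivial.

Consider the empirical averages of $yh(x)$ on $S$, of $hh'$ on $U$, and of $|f|$ on both $S$ and $U$. With probability at least $1-\epsilon$, they are all within $\zeta$ of their means, uniformly over $h,h'\in\mathcal H$ and $f\in\operatorname{conv}(\mathcal H\cup-\mathcal H)$. This follows from (V2), the contraction principle and McDiarmid's inequality. Fix such $S$ and $U$. The test set still has law $P^m$.

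For $\lambda\in\mathbb R^n$, write $\langle\lambda,f\rangle=\sum_{i\in S}\lambda_if(x_i)$. Let $\nu_i=y_i/n$, using the clean labels.

### C.1 Sanitized poison acts on clean points

**Lemma 4.** *In both cases of Theorem 3, there is $\Delta\in\mathbb R^n$ with $|\Delta_i|\le2/n$ and $\|\Delta\|_1\le2\epsilon$ such that*
$$\Big|\frac1n\sum_{i\in D}\omega_iy_if(x_i)-\langle\nu+\Delta,f\rangle\Big|\le4\zeta\quad\text{for all }f\in\mathcal K.$$

*Proof.* In case (i), take $\Delta_i=-2\nu_i$ on the flipped points and $0$ elsewhere.

In case (ii), the indicator of $S$ satisfies (1), so feasible weights exist. Let $r_i=(1-\omega_i)/n$ for $i\in S$. Since the weights sum to $n$, we have $\sum_ir_i\le\epsilon$. Let $Q(f)=\frac1n\sum_{i\in D\setminus S}\omega_iy_if(x_i)$. By (1) and $\mathbb E_U|f|\le\mathbb E_S|f|+2\zeta$,
$$Q(f)\le4\zeta+\sum_{i\in S}r_i|f(x_i)|=4\zeta+\max_{|\lambda_i|\le r_i}\langle\lambda,f\rangle.$$
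By the minimax theorem, a single $\lambda$ with $|\lambda_i|\le r_i$ satisfies $Q(f)-\langle\lambda,f\rangle\le4\zeta$ for all $f\in\mathcal K$. Since $\mathcal K=-\mathcal K$, the bound holds in absolute value. Take $\Delta_i=\lambda_i-r_iy_i$. ∎

Let $\|\cdot\|$ denote the $L_2(P)$ norm, and let $\rho(\lambda)$ maximize
$$O_\lambda(\rho)=\langle\nu+\lambda,f_\rho\rangle-\frac{\bar w}2\|f_\rho\|^2-\frac1\beta\mathrm{KL}(\rho\,\|\,\text{uniform}).$$
The maximizer has full support. First-order optimality therefore gives, for every $\rho$,
$$O_\lambda(\rho(\lambda))-O_\lambda(\rho)=\frac{\bar w}2\|f_\rho-f_{\rho(\lambda)}\|^2+\frac1\beta\mathrm{KL}(\rho\,\|\,\rho(\lambda)).\tag{8}$$

The objective (2) is uniformly within $5\zeta$ of $O_\Delta$. By (8), $\mathrm{KL}(\hat\rho\|\rho(\Delta))\le10\beta\zeta\le10\epsilon^2$. By Pinsker's inequality, we may replace $\hat\rho$ by $\rho(\Delta)$ at a cost of $O(\epsilon)$.

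Comparing $\rho(\Delta)$ with the point masses on $\mathcal H_0$ shows that its population error is at most
$$\operatorname{opt}(P)+O\big(\epsilon+\bar w+\beta^{-1}\log|\mathcal H_0|\big)=\operatorname{opt}(P)+O(\Lambda\bar w).$$
The test error of a distribution $\rho$ is $(1-P_Z[yf_\rho])/2$. It remains to bound $\mathbb E(P-P_Z)[yf_{\rho(\Delta)}]$.

### C.2 Sampling the attack

Given $\Delta$, draw i.i.d. vectors $X_1,X_2,\dots$ as follows. Each equals $2\epsilon\operatorname{sign}(\Delta_i)$ times the $i$th basis vector with probability $|\Delta_i|/(2\epsilon)$, and equals $0$ with the remaining probability. Their mean is $\Delta$. Define
$$\Delta^{(0)}=0,\qquad\Delta^{(k)}=\frac1k\sum_{j\le k}X_j,\qquad\Delta^{(\infty)}=\Delta,$$
and write $\rho_k=\rho(\Delta^{(k)})$ and $f_k=f_{\rho_k}$.

Consider the reference law that gives mass $1/2$ to $0$ and $1/(4n)$ to each other possible value. Relative to it, each $X_j$ has density at most $4/\epsilon$. Hence
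$$I(X_1,\dots,X_k;Z)\lesssim k\Lambda.\tag{9}$$
In this appendix, let $K=2\epsilon\beta$ and $j_+=\max\{j,1\}$.

**Lemma 5.** *For $0\le j<k\le\infty$,*
$$\mathbb E\,\mathrm{KL}(\rho_k\|\rho_j)\le\frac{2K^2}{j_+},\qquad\mathbb E\|f_k-f_j\|^2\le\frac{4K^2}{d\,j_+}.$$

*Proof.* Let $\lambda=\Delta^{(j)}-\Delta^{(k)}$. Add the two instances of (8) that compare $\rho_j$ with $\rho_k$, and drop one squared norm. This gives
$$\frac{\bar w}2\|f_k-f_j\|^2+\frac{\mathrm{KL}(\rho_k\|\rho_j)}\beta\le\langle\lambda,f_j-f_k\rangle-\frac{\mathrm{KL}(\rho_j\|\rho_k)}\beta\le\frac1\beta\log\mathbb E_{h\sim\rho_k}e^{\beta\langle\lambda,h-f_k\rangle}.$$
The last step is the Donsker–Varadhan inequality.

If $j=0$, then $|\langle\lambda,h\rangle|\le2\epsilon$, and Hoeffding's lemma bounds the logarithm by $K^2/2$.

If $j\ge1$, condition on the multiset of the first $k$ draws, or on $\Delta$ if $k=\infty$. This fixes $\rho_k$. For each $h$, the quantity $\langle\lambda,h-f_k\rangle$ is a centered average of $j$ values from $[-4\epsilon,4\epsilon]$. They are sampled without replacement, or independently if $k=\infty$. In either case $\mathbb E\,e^{\beta\langle\lambda,h-f_k\rangle}\le e^{2K^2/j}$ (Hoeffding, 1963). Jensen's inequality and $\beta\bar w=d$ finish the proof. ∎

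The next lemma shows that few test predictions can move a long way. It rests on the fact that the information about $Z$ in $r$ sampled hypotheses grows only as $\sqrt r$.

**Lemma 6.** *Let $g=f_k-f_{k'}$ for any $k,k'$, and suppose $\mathbb E\|g\|^2\le v$. For $0<t\le2$,*
$$\mathbb E\,P_Z(|g|\ge t)\lesssim\frac v{t^2}+\frac{K\Lambda^{3/2}}{tm}+\epsilon.$$

*Proof.* Draw $r=\lceil C\Lambda/t^2\rceil$ hypotheses from each of $\rho_k$ and $\rho_{k'}$. Let $\tilde g$ be the difference of the two sample means. For each $x$, we have $|\tilde g(x)-g(x)|\le t/4$ except with probability $\epsilon$ over these draws.

For any $j\ge0$, the distributions $\rho_{\min\{j,k\}}$ and $\rho_{\min\{j,k'\}}$ are determined by $X_1,\dots,X_j$. Use them as reference laws for the sampled hypotheses. The chain rule, (9) and Lemma 5 give
$$I(\tilde g;Z)\le Cj\Lambda+4rK^2/j_+.$$
Taking $j=\lfloor K\sqrt r\rfloor$ yields $I(\tilde g;Z)\lesssim\Lambda K\sqrt r\lesssim K\Lambda^{3/2}/t$.

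Apply Lemma 3(a) to the single function $\mathbf 1\{|\tilde g|\ge t/2\}$. We obtain
$$\mathbb E\,P_Z(|g|\ge t)\le\epsilon+\frac{I(\tilde g;Z)}m+2\big(\mathbb E\,P(|g|\ge t/4)+\epsilon\big).$$
Markov's inequality completes the proof. ∎

### C.3 Chaining

Telescope along $f_0,f_1,f_2,f_4,\dots,f_{k^*},f_\infty$, where $k^*$ is the least power of two that is at least $K^2/\epsilon^2$. There are $O(\Lambda)$ links.

The function $f_0$ does not depend on $Z$, so $\mathbb E(P-P_Z)[yf_0]=0$. By Lemma 5 and Pinsker's inequality, $\mathbb E\|f_\infty-f_{k^*}\|_\infty\lesssim\epsilon$.

Every other link has the form $g=f_k-f_{\lfloor k/2\rfloor}$. By Lemma 5 and (9), it satisfies $\mathbb E\|g\|^2\le v:=8K^2/(dk)$ and $I(g;Z)\lesssim k\Lambda$. Clip $g$ to $[-\delta,\delta]$, where $\delta=(K/k)\sqrt{m/d}$. By Lemma 3(b), the clipped part contributes
$$\lesssim\sqrt{vk\Lambda/m}+\delta k\Lambda/m\lesssim\Lambda K/\sqrt{dm}.$$
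The remainder has absolute value $(|g|-\delta)_+$. Its expected mean under $P$ is at most $v/\delta=8K/\sqrt{dm}$. If $\delta\ge2$, the remainder vanishes. Otherwise $\log(2/\delta)\lesssim\Lambda$, and Lemma 6 gives
$$\mathbb E\,P_Z(|g|-\delta)_+=\int_\delta^2\mathbb E\,P_Z(|g|\ge t)\,dt\lesssim\frac K{\sqrt{dm}}+\frac{K\Lambda^{5/2}}m+\epsilon.$$

Summing over the links,
$$\mathbb E(P-P_Z)[yf_\infty]\lesssim\Lambda^{7/2}\Big(\frac K{\sqrt{dm}}+\frac Km+\epsilon\Big).$$
Since $K=2\epsilon d/\bar w$ and $\bar w^2\ge\max\{\epsilon d/m,\ \epsilon\sqrt{d/m}\}$, the right-hand side is $O(\Lambda^{7/2}\bar w)$. This proves Theorem 3. ∎
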